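# The price of row and column adaptation on the Stiefel and Grassmann manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kasai, Jawanpuria and Mishra (2019) adapt a Riemannian stochastic gradient of size $n\times r$ with $n+r$ row and column weights. In their experiments this does about as well as using $nr$ entrywise weights. We determine how far that can hold in the worst case. The *price* of a class of updates is the factor in iterations that it loses against the minimax optimal algorithm, for linear losses on a tangent space in the $\ell_1/\ell_\infty$ geometry of AdaGrad. In the Euclidean space, with $r\le n$, row and column adaptation has price $\Theta(r)$. We prove that at a typical point of the Stiefel or Grassmann manifold its price is

$$\Theta\Big(\min\Big\{r,\ \frac nr\log\frac{en}{r}\Big\}\Big).$$

The lower bound holds at every point and for every monotone rule, even with full left and right weight matrices. The upper bound needs only diagonal weights. In particular, at a typical point of the orthogonal group no algorithm improves on $2n$ well-chosen weights by more than a constant factor. We also give an adaptive algorithm with a corresponding non-convex guarantee.

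## 1 Introduction

Adaptive gradient methods give each coordinate its own step size (Duchi et al., 2011). For a matrix variable, memory can be saved by keeping one weight per row and one per column (Shazeer and Stern, 2018). In the Euclidean space this saving has a polynomial cost. If the large entries of the gradient lie along a diagonal, row and column weights cannot separate them from the rest.

This paper studies the same question under orthogonality constraints. Kasai et al. (2019) introduced the algorithm RASA, which scales the rows and columns of the Riemannian gradient and projects the result onto the tangent space. They argue that rows and columns are the natural units on a matrix manifold, and they report that the entrywise variant RASA-vec performs similarly. Their convergence theorem treats both variants alike, so it does not say whether the manifold plays any part.

We show that it does. The equations defining a typical tangent space prevent a tangent vector from concentrating on a scattered set of entries. The strength of this effect is given, up to absolute constants, by

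$$\kappa=\kappa(n,r)=\min\Big\{r,\ \frac nr\log\frac{en}{r}\Big\}. \tag{1}$$

This quantity increases with $r$ until $r\asymp\sqrt{n\log n}$ and then decreases to $1$.

Our contributions are the following.

- At a typical point, arbitrary entrywise weights can be replaced by their row, column and overall means at a loss of $O(\kappa)$ (Theorem 4.2).
- At every point, every monotone left and right preconditioning loses $\Omega(\kappa)$. The typical price is therefore $\Theta(\kappa)$ (Theorem 4.3).
- A variant of RASA with $n+r+1$ weights has a non-convex guarantee that matches the entrywise one, up to the average loss along its trajectory (Theorem 4.4).
- On the Stiefel manifold with $n=2r$, the typical price is $O(1)$. One-sided rules still lose $\Omega(n)$ there, and the original two-sided RASA weights lose $\Omega(\sqrt n)$ (Proposition 6.1).

Section 2 sets up the model and Section 3 describes the weights. Section 4 states the main results. Earlier work is discussed in Section 5, examples in Section 6, and limitations in Section 7. Complete proofs are in Appendix A.

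## 2 Preliminaries

Throughout, $1\le r\le n$ and $n\ge2$. The letters $c,C$ denote positive absolute constants. We write $\|X\|_1=\sum_{ij}|X_{ij}|$, and $\|X\|_F$, $\|X\|_{\rm op}$, $\|X\|_*$ for the Frobenius, operator and nuclear norms. Absolute values, quotients, maxima and the relation $\le$ act entrywise.

### Manifolds

The Stiefel manifold is $\mathrm{St}(r,n)=\{U\in\mathbb R^{n\times r}:U^\top U=\mathrm{Id}\}$. Its tangent space is

$$\mathcal T_U=\{X:\operatorname{sym}(U^\top X)=0\},\qquad \operatorname{sym}(W)=(W+W^\top)/2 .$$

For $r<n$, tangent vectors of the Grassmann manifold are represented by $\mathcal H_U=\{X:U^\top X=0\}\subset\mathcal T_U$. The symbol $\mathcal E_U$ stands for either space, and $\mathcal P_U$ is the orthogonal projection onto it.

### Adaptive updates

Given a retraction $R$ and stochastic gradients $G_t\in\mathcal E_{U_t}$, consider

$$U_{t+1}=R_{U_t}(-\mathcal P_{U_t}M_tG_t). \tag{2}$$

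Here $M_t$ is a positive definite operator on $\mathbb R^{n\times r}$ that includes the step size. A *rule* chooses $M_t$ as a function of $G_1,\dots,G_t$. We call it

- *Kronecker* if $M_tG=\mathbf L_tG\mathbf R_t$ with $\mathbf L_t,\mathbf R_t\succ0$;
- *diagonal* if it is Kronecker with diagonal $\mathbf L_t$ and $\mathbf R_t$;
- *monotone* if $M_{t+1}\preceq M_t$.

RASA-LR, the two-sided version of RASA, uses $(M_tG)_{ij}=\alpha_tG_{ij}/(\hat l_{t,i}\hat r_{t,j})^{1/4}$. The vectors $\hat l_t$ and $\hat r_t$ are running maxima of exponential averages of the mean squared entry in each row and column. With non-increasing $\alpha_t$, this rule is diagonal and monotone. Shampoo with accumulated statistics (Gupta et al., 2018) is a monotone Kronecker rule.

### The price of a class of rules

We compare rules at a point by running the linearization of (2) in the regret model of AdaGrad. Fix a subspace $\mathcal E\subset\mathbb R^{n\times r}$ with orthogonal projection $\mathcal P$. Fix also a compact set $\mathcal G=-\mathcal G\subset\mathcal E$ containing a nonzero matrix. In round $t$ a learner picks $Y_t\in\mathcal E$, and an adversary then picks $G_t\in\mathcal G$. The regret is

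$$\max_{|Z|\le1}\sum_{t=1}^T\langle G_t,Y_t-\mathcal PZ\rangle=\sum_{t=1}^T\langle G_t,Y_t\rangle+\Big\|\sum_{t=1}^TG_t\Big\|_1 . \tag{3}$$

Let $V_T(\mathcal G)$ be the minimax regret over all learners. Let $V_T^{\mathcal R}(\mathcal G)$ be the minimax regret over the learners

$$Y_1=0,\qquad Y_{t+1}=Y_t-\mathcal PM_tG_t$$

whose rule lies in a class $\mathcal R$. In both cases the learner knows $\mathcal G$ and $T$. The *price* of $\mathcal R$ is

$$\gamma(\mathcal R,\mathcal E)=\sup_{\mathcal G}\ \limsup_{T\to\infty}\Big(\frac{V_T^{\mathcal R}(\mathcal G)}{V_T(\mathcal G)}\Big)^2\ \ge 1 .$$

Since $V_T$ grows like $\sqrt T$, the square measures a factor in the number of iterations. Entrywise weights have price at most $\pi/2$ on every subspace (Lemma A.5). Up to this constant, $\gamma$ is thus also the loss against $nr$ weights.

## 3 Row and column weights from absolute means

For a nonnegative $n\times r$ matrix $h$, let $a_i(h)$ be the mean of row $i$, $b_j(h)$ the mean of column $j$, and $\mu(h)$ the mean of all entries. Put

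$$\bar h_{ij}=a_i(h)+b_j(h)+\mu(h).$$

For $h\neq0$, the matrix $\bar h$ is dominated by a product of row and column weights of comparable total size:

$$w_{ij}=\frac{(a_i+\mu)(b_j+\mu)}{\mu}\ \ge\ \bar h_{ij},\qquad \|w\|_1=4\|h\|_1 . \tag{4}$$

The following algorithm maintains monotone weights of this kind for $h=|G_t|$.

**Algorithm 1.** Choose $U_1$, a step size $\alpha>0$ and a stabilizer $m_0>0$. Set $u_0=0\in\mathbb R^n$ and $v_0=0\in\mathbb R^r$. For $t=1,\dots,T$:

1. Obtain a Riemannian stochastic gradient $G_t$ at $U_t$.
2. Set $m_t=\max\{m_{t-1},\ \mu(|G_t|)^{1/2},\ \operatorname{mean}(u_{t-1})+\operatorname{mean}(v_{t-1})\}$.
3. Set $u_t=\max\{u_{t-1},\,a(|G_t|)/m_t\}$ and $v_t=\max\{v_{t-1},\,b(|G_t|)/m_t\}$.
4. Set $U_{t+1}=R_{U_t}\big(-\alpha\,\mathcal P_{U_t}[\operatorname{Diag}(u_t+m_t)^{-1}G_t\operatorname{Diag}(v_t+m_t)^{-1}]\big)$.

**Remark 1:** Only the computation of the weights differs from RASA. The adaptation takes $O(nr)$ operations and needs no vector transport.

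## 4 Lower bound and convergence rate analysis

### 4.1 Definitions and assumptions

**Definition 4.1.** The *averaging constant* $K(\mathcal E)$ is the least $K$ such that, for all $X\in\mathcal E$ and all matrices $h$ with positive entries,

$$\sum_{ij}\frac{X_{ij}^2}{\bar h_{ij}}\le K\sum_{ij}\frac{X_{ij}^2}{h_{ij}}, \tag{5}$$

$$\sum_{ij}\frac{X_{ij}^2}{\bar h_{ij}^{\,2}}\le Knr\qquad\text{whenever }|X|\le h. \tag{6}$$

Every subspace has $K(\mathcal E)\le r$, because $\bar h_{ij}\ge a_i\ge h_{ij}/r$ and $\sum_{ij}h_{ij}/a_i=nr$.

The next assumption is used only in Section 4.3.

**Assumption 1.** The objective $f$ and its stochastic gradients satisfy the following.

(A1) $f(U_1)-\inf f\le\Delta$.

(A2) $\mathbb E[G_t\mid G_1,\dots,G_{t-1}]=\operatorname{grad}f(U_t)$, and $|G_t|\le H$ almost surely for a fixed matrix $H$.

(A3) $f(R_U(\xi))\le f(U)+\langle\operatorname{grad}f(U),\xi\rangle+\frac L2\|\xi\|_F^2$ for all $U$ and $\xi\in\mathcal E_U$.

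### 4.2 The price of row and column adaptation

We begin with a geometric statement.

**Theorem 4.2.** *Let $U_0$ be uniformly distributed on $\mathrm{St}(r,n)$. With probability at least $1-2e^{-cr}$, every $U\in\mathrm{St}(r,n)$ with $\|U-U_0\|_{\rm op}\le c\sqrt{r/n}$ satisfies*

$$K(\mathcal E_U)\le C\kappa(n,r).$$

**Proof sketch:** Fix a level and discard the rows and columns in which $h$ is large on average. The remaining entries above that level are sparse in every row and every column. We show that a tangent vector cannot concentrate on such a pattern, whatever its values on the discarded rows and columns. Integration over the level gives (5) and (6). See Section A.1.

Our main result is the following.

**Theorem 4.3.** *Let $\mathcal R$ be any class of monotone Kronecker rules that contains the constant diagonal rules.*

*(i) At every $U\in\mathrm{St}(r,n)$, we have $c\kappa\le\gamma(\mathcal R,\mathcal E_U)\le2\pi K(\mathcal E_U)\le2\pi r$.*

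*(ii) At all the points described in Theorem 4.2,*

$$c\kappa\le\gamma(\mathcal R,\mathcal E_U)\le C\kappa .$$

**Proof sketch:** For the upper bound, apply (4) and (5) to the best entrywise weights. For the lower bound, the orthogonal complement of $U$ contains a copy of $\ell_1^m$ with $m\asymp\kappa$. Hence $\mathcal H_U$ contains a copy of the $m\times m$ matrices with the entrywise $\ell_1$ norm. Noise along the diagonal of this copy forces a Kronecker rule to take small steps in some dense direction, which the adversary then plays. See Section A.2.

**Remark 2:** Passing from diagonal to full weight matrices does not change the order of the price. When $r$ is proportional to $n$, no other algorithm changes it either. In that regime the conclusion holds on a whole operator-norm ball of constant radius.

### 4.3 Convergence analysis of Algorithm 1

We now return to the manifold itself. Following Jiang et al. (2024), we measure stationarity in the $\ell_1$ norm.

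**Theorem 4.4.** *Suppose that Assumption 1 holds, $m_0^2\le\mu(H)$, and $\frac1T\sum_t\mathbb E K(\mathcal E_{U_t})\le\bar K$. Then Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\operatorname{grad}f(U_t)\|_1^2\le18\|H\|_1\Big(\frac{\Delta}{\alpha T}+\frac{\alpha L\,nr\bar K}{2}+\frac{\|H\|_F^2}{m_0^2T}\Big).$$

Substituting the step size and applying Theorem 4.2 gives a rate.

**Corollary 4.5.** *With $\alpha=\sqrt{2\Delta/(Lnr\bar KT)}$, the bound equals*

$$18\|H\|_1\sqrt{\frac{2\bar K\,nrL\Delta}{T}}+\frac{18\|H\|_1\|H\|_F^2}{m_0^2T}.$$

*The value $\bar K=r$ is always admissible. The value $\bar K=O(\kappa)$ is admissible if the expected fraction of iterates outside a ball as in Theorem 4.2 is at most $\kappa/r$.*

**Remark 3:** For the entrywise weights $\max\{m_0^2,|G_1|,\dots,|G_t|\}$, the same proof gives this bound with $\bar K=1$. The leading terms of the two iteration bounds therefore differ by a factor $O(\bar K)$.

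## 5 Related works

The update (2) with row and column weights is due to Kasai et al. (2019). Sakai and Iiduka (2024) analyze it for general entrywise weights on embedded manifolds. Both derive their rates from uniform upper and lower bounds on the weights, so neither quantifies the loss from factoring. Our proof of Theorem 4.4 reuses their device of delaying the weights by one step and telescoping the difference.

In the Euclidean space, Chen et al. (2019) bound the regret of tensor-product weights by that of AdaGrad times a data-dependent factor, which can be of order $\sqrt{nr}$. Xie et al. (2025) prove better bounds for one-sided Shampoo than are known for the two-sided method. Zhang et al. (2026) analyze row-wise and column-wise AdaGrad. None of these results gains from constraints on the gradients. The minimax optimality of entrywise weights in such geometries is known (Levy and Duchi, 2019), and Lemma A.5 is a version of it.

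On the Grassmann manifold, each column of a tangent vector lies in a fixed subspace of codimension $r$. Inequality (5) then follows from the theorem of Kashin (1977) and Garnaev and Gluskin (1984) on random sections of $\ell_1^n$, using column weights alone. That argument cannot work on the Stiefel manifold, where both sides are needed (Proposition 6.1).

Copies of $\ell_1^m$ in subspaces of small codimension were studied by Gluskin, Tomczak-Jaegermann and Tzafriri (1992). We claim no novelty for Lemma A.8, and prove it by a packing argument like that of Foucart et al. (2010).

Matrices that are sparse in every row and column were studied by Dasarathy et al. (2013), who recover a fixed such matrix from a sketch built from random bipartite graphs. We need a different estimate, for one Haar matrix and all patterns at once. Among our tools, Lemma A.2 is a standard comparison (see Tropp, 2012), and Lemma A.3 adapts the proof of Chevet's inequality to rank $k$.

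## 6 Examples

The first proposition shows that a constant price requires both sides, and that the fourth-root weights of RASA do not attain it.

**Proposition 6.1.** *Let $r<n$ and let $U\in\mathrm{St}(r,n)$ be arbitrary.*

*(i) Monotone rules $M_tG=\mathbf L_tG$ have price at least $r/8$ on $\mathcal E_U$.*

*(ii) Monotone rules $M_tG=G\mathbf R_t$ have price at least $(n-r)/32$ on $\mathcal T_U$.*

*(iii) RASA-LR, as in Algorithm 1 of Kasai et al. (2019) with the convention $0/0=0$, has price at least $\sqrt r/32$ on $\mathcal E_U$. This holds even if its averaging parameter and non-increasing step sizes are tuned to $\mathcal G$ and $T$.*

The second shows that both the constraint and the restriction to typical points are needed.

**Proposition 6.2.** *The classes in Theorem 4.3 have price $\Theta(r)$ on $\mathbb R^{n\times r}$. They also have price $\Theta(r)$ on $\mathcal E_U$ when $n=2r$ and $U=\frac1{\sqrt2}\binom{O}{O}$ with $O$ orthogonal.*

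If $O$ is a normalized Hadamard matrix, all entries of this $U$ have the same magnitude. Incoherence therefore cannot replace randomness in Theorem 4.2. For $n=2r$ the prices are as follows.

| Weights | Euclidean space | Typical Stiefel point |
|---|---|---|
| Best entrywise | $\Theta(1)$ | $\Theta(1)$ |
| Monotone one-sided, including RASA-L and RASA-R | $\Omega(n)$ | $\Omega(n)$ |
| RASA-LR | $\Omega(n)$ | $\Omega(\sqrt n)$ |
| Best monotone two-sided, diagonal or full | $\Theta(n)$ | $\Theta(1)$ |

## 7 Discussion and conclusion

At typical points, orthogonality constraints lower the price of row and column adaptation from order $r$ to order $\kappa(n,r)$. No monotone Kronecker rule does better at any point.

The results have three limitations. The lower bound concerns the linearized problem (3), and is not an oracle lower bound for non-convex optimization on the manifold. The improvement in Corollary 4.5 is conditional on the trajectory, since an objective can lead the iterates to points such as those in Proposition 6.2. Finally, our constants are large, so the theorems do not by themselves explain the experiments of Kasai et al. (2019).

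## A Proofs

A *Gaussian matrix* has independent standard normal entries. We use the following standard facts (Vershynin, 2018, Chapters 4, 5 and 7).

- **(F1)** The unit ball and the unit sphere of a $d$-dimensional normed space have $\frac14$-nets of size at most $9^d$.
- **(F2)** A $p\times p'$ Gaussian matrix has expected operator norm at most $\sqrt p+\sqrt{p'}$. For $\sigma$-Lipschitz functions $\phi_1,\dots,\phi_N$ of a Gaussian matrix, $\mathbb E\max_i\phi_i\le\max_i\mathbb E\phi_i+\sigma\sqrt{2\log N}$.
- **(F3)** (Sudakov–Fernique.) If centered Gaussian processes satisfy $\mathbb E(\xi_x-\xi_y)^2\le\mathbb E(\zeta_x-\zeta_y)^2$ for all $x,y$, then $\mathbb E\sup\xi\le\mathbb E\sup\zeta$.
- **(F4)** For uniform $U\in\mathrm{St}(r,n)$, a unit vector $x$ and $0<u<1$, we have $\mathbb P(|\frac nr\|U^\top x\|_2^2-1|>u)\le2e^{-cru^2}$.
- **(F5)** If a subset of $SO(n)$ has Haar measure at least $\frac12$, its Frobenius $u$-neighborhood has measure at least $1-2e^{-cnu^2}$.

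### A.1 Proof of Theorem 4.2

It suffices to treat $\mathcal T_U$. Let $\delta>0$ be a small absolute constant, fixed in Lemma A.4. Put

$$\ell=\log(en/r),\qquad s=\lfloor\delta r/\ell\rfloor,\qquad q=\lfloor\delta r\rfloor,\qquad A=\sqrt{n/r}\;U^\top .$$

If $s=0$, then $r\le\kappa/\delta$ and the bound $K\le r$ suffices. So assume $s\ge1$. Then $r\ge1/\delta$, $s\ge\delta r/(2\ell)$ and $q\ge\delta r/2$.

Let $\mathcal S_1$ be the set of $n\times r$ matrices of Frobenius norm at most one with at most $s$ nonzero entries per column. Let $\mathcal S_2\subset\mathcal S_1$ consist of those that also have at most $q$ nonzero entries per row. Write $A_I$ for the columns of $A$ indexed by $I$. Call $U$ *$\epsilon$-regular* if

- **(a)** $\|A_I^\top A_I-\mathrm{Id}\|_{\rm op}\le\epsilon$ whenever $|I|\le2s$;
- **(b)** $|z^\top Ay|\le\epsilon$ for all $q$-sparse unit $z\in\mathbb R^r$ and $s$-sparse unit $y\in\mathbb R^n$;
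- **(c)** $|\operatorname{tr}(ASAY)|\le\epsilon$ for all $S\in\mathcal S_2$ and $Y\in\mathcal S_1$.

**Lemma A.1.** *If $U$ is $\frac1{50}$-regular, then $K(\mathcal T_U)\le20(r/q)^2(n/s)$.*

*Proof.* Let $\epsilon=1/50$, and fix $X\in\mathcal T_U$ and $h>0$. Define

$$\omega_{ij}=\max\Big\{\frac{\|h_{i\cdot}\|_1}{q},\ \frac{\|h_{\cdot j}\|_1}{s},\ \frac{\|h\|_1}{qs}\Big\},\qquad\tau=\max\{h,\omega\}.$$

We claim that for every $\lambda>0$,

$$\sum_{\omega_{ij}\le\lambda}X_{ij}^2\le20\sum_{\tau_{ij}\le\lambda}\tau_{ij}\frac{X_{ij}^2}{h_{ij}}. \tag{A.1}$$

*Decomposition.* We may assume $\lambda\ge\|h\|_1/(qs)$, since otherwise the left side vanishes. Let

$$I=\{i:\|h_{i\cdot}\|_1>q\lambda\},\qquad J=\{j:\|h_{\cdot j}\|_1>s\lambda\}.$$

Then $|I|\le s$, $|J|\le q$ and $\{\omega\le\lambda\}=I^c\times J^c$. Write $X=X_0+S+B$, where the three terms are the restrictions of $X$ to $\{\omega>\lambda\}$, $\{\omega\le\lambda<h\}$ and $\{\tau\le\lambda\}$. The matrix $S$ has at most $q$ nonzero entries per row and $s$ per column. For $W=AS$, conditions (a) and (c) give

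$$\|\operatorname{sym}W\|_F^2=\tfrac12\big(\|W\|_F^2+\operatorname{tr}(WW)\big)\ge\tfrac12(1-2\epsilon)\|S\|_F^2. \tag{A.2}$$

*Removing $X_0$.* Let $F$ be the matrix with columns $Ae_i$ for $i\in I$ and $e_j$ for $j\in J$. Let $\Pi$ be the orthogonal projector onto its range, and let $Q=\mathrm{Id}-\Pi$. The matrix $X_0$ is a sum of one supported on the rows $I$ and one supported on the columns $J$. Hence $QAX_0Q=0$.

By (a) and (b), $F^\top F\succeq(1-2\epsilon)\mathrm{Id}$, so $\Pi\preceq2FF^\top$. The columns of $S$ vanish on $I$, so (a) and (b) also give

$$\|F^\top W\|_F^2\le2\epsilon^2\|S\|_F^2 .$$

The columns of $S$ indexed by $J$ are zero. Therefore

$$\|WF\|_F=\|ASA_I\|_F=\sup_Y\operatorname{tr}(ASAY)\le\epsilon\|S\|_F .$$

Here $Y$ ranges over matrices of Frobenius norm at most one supported on the rows $I$. These lie in $\mathcal S_1$, so (c) applies. It follows that

$$\|W-QWQ\|_F\le\|\Pi W\|_F+\|W\Pi\|_F\le4\epsilon\|S\|_F .$$

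With (A.2), this gives $\|Q\operatorname{sym}(W)Q\|_F\ge(\sqrt{0.48}-0.08)\|S\|_F\ge\|S\|_F/2$. Since $\operatorname{sym}(AX)=0$, we also have $Q\operatorname{sym}(W)Q=-Q\operatorname{sym}(AB)Q$. Thus

$$\|S\|_F\le2\|AB\|_F .$$

*Bounding $AB$.* Sort the entries of a vector $y$ by magnitude and cut them into blocks of length $s$. Each block after the first has Euclidean norm at most $s^{-1/2}$ times the $\ell_1$ norm of the previous block. By (a),

$$\|Ay\|_2\le\sqrt{1+\epsilon}\,\big(\|y\|_2+\|y\|_1/\sqrt s\big).$$

Applying this to the columns of $B$ gives

$$\|S\|_F^2+\|B\|_F^2\le10\Big(\|B\|_F^2+\sum_j\frac{\|B_{\cdot j}\|_1^2}{s}\Big).$$

By Cauchy–Schwarz,

$$\frac{\|B_{\cdot j}\|_1^2}{s}\le\frac{\|h_{\cdot j}\|_1}{s}\sum_i\frac{B_{ij}^2}{h_{ij}}\le\sum_i\tau_{ij}\frac{B_{ij}^2}{h_{ij}} .$$

Also $B_{ij}^2\le\tau_{ij}B_{ij}^2/h_{ij}$. This proves (A.1).

*Integration.* Integrate (A.1) over $(0,\infty)$ against $\lambda^{-2}d\lambda$, and then against $2\lambda^{-3}d\lambda$. We obtain

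$$\sum\frac{X_{ij}^2}{\omega_{ij}}\le20\sum\frac{X_{ij}^2}{h_{ij}},\qquad\sum\frac{X_{ij}^2}{\omega_{ij}^2}\le20\sum\frac{X_{ij}^2}{h_{ij}\tau_{ij}} .$$

Since $\omega\le(r/q)(n/s)\bar h$, the first inequality gives (5). If $|X|\le h$, the last sum is at most $(s/n)\sum h_{ij}/b_j=(s/n)\,nr$, because $\tau_{ij}\ge(n/s)b_j$. This gives (6). ∎

To show that regular points are typical, we need two comparison lemmas.

**Lemma A.2.** *Let $V$ be a uniform orthonormal $p$-frame in an $m$-dimensional subspace of $\mathbb R^n$, and let $G$ be an $n\times p$ Gaussian matrix. For every bounded set $\mathcal N\subset\mathbb R^{n\times p}$,*

$$\mathbb E\sup_{N\in\mathcal N}\langle V,N\rangle\le\sqrt{3/m}\ \mathbb E\sup_{N\in\mathcal N}\langle G,N\rangle .$$

*Proof.* Realize $V$ through the polar decomposition $V\Sigma$ of the projection of $G$ onto the subspace. By rotation invariance, $\Sigma$ is independent of $V$ and $\mathbb E\Sigma=\rho\,\mathrm{Id}$ for some $\rho>0$. Hence $\mathbb E[G\mid V]=\rho V$.

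We have $\mathbb E\operatorname{tr}\Sigma^2=mp$ and $\mathbb E\operatorname{tr}\Sigma^4=mp(m+p+1)$. Hölder's inequality then gives $\rho\ge m/\sqrt{m+p+1}\ge\sqrt{m/3}$. Jensen's inequality finishes the proof. ∎

**Lemma A.3.** *Let $\mathcal N$ be a bounded set of $n\times r$ matrices of rank at most $k\le r$. Let $G,\Gamma,\Gamma'$ be independent Gaussian matrices of sizes $n\times r$, $n\times k$ and $r\times k$. Then*

$$\mathbb E\sup_{\mathcal N}\langle G,N\rangle\le\sqrt5\Big(\mathbb E\sup_{\mathcal N}\|\Gamma^\top N\|_*+\mathbb E\sup_{\mathcal N}\|N\Gamma'\|_*\Big).$$

*Proof.* For each $N$ fix a singular value decomposition $N=V\Sigma W^\top$ with $\Sigma$ of size $k\times k$. For two such matrices,

$$N-\tilde N=(V\Sigma-\tilde V\tilde\Sigma)W^\top+\tilde V(\tilde\Sigma-\Sigma)W^\top+\tilde V(W\Sigma-\tilde W\tilde\Sigma)^\top .$$

The diagonal entries of $\Sigma$ are the column norms of $V\Sigma$, so $\|\Sigma-\tilde\Sigma\|_F\le\|V\Sigma-\tilde V\tilde\Sigma\|_F$. Therefore

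$$\|N-\tilde N\|_F^2\le5\big(\|V\Sigma-\tilde V\tilde\Sigma\|_F^2+\|W\Sigma-\tilde W\tilde\Sigma\|_F^2\big).$$

Apply (F3) with $\zeta_N=\sqrt5(\langle\Gamma,V\Sigma\rangle+\langle\Gamma',W\Sigma\rangle)$. Finally, $\langle\Gamma,V\Sigma\rangle=\operatorname{tr}(\Gamma^\top NW)\le\|\Gamma^\top N\|_*$, and likewise $\langle\Gamma',W\Sigma\rangle\le\|N\Gamma'\|_*$. ∎

**Lemma A.4.** *If $\delta$ is a sufficiently small absolute constant, a uniform $U$ is $\frac1{300}$-regular with probability at least $\frac12$.*

*Proof.* Let $\epsilon=1/300$ and $\eta=\delta(2+\log(1/\delta))$, and assume $\eta\le1$. In this proof $c$ and $C$ do not depend on $\delta$. The function $x\log(en/x)$ increases on $(0,n]$, and $\log\ell\le\ell$. This gives the first inequality below, and the second is similar:

$$s\log(en/s)\le\eta r,\qquad q\log(er/q)\le\eta r .$$

In particular $(9en/s)^{2s}\le e^{7\eta r}$. Put $k=\lceil\sqrt\eta\,r\rceil\le2\sqrt\eta\,r$, and take $G,\Gamma,\Gamma'$ as in Lemma A.3, independent of $U$.

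Let $\beta$ be the largest operator norm of a submatrix formed by $s$ rows of $\Gamma$. Let $\beta'$ be the same quantity for $q$ rows of $\Gamma'$. Let $\nu=\max_{|I|\le s}\|A_I\|_{\rm op}$. By (F2), together with Lemma A.2 in the case of $\nu$,

$$\mathbb E\beta,\ \mathbb E\beta'\le\sqrt k+3\sqrt{\eta r}\le C\eta^{1/4}\sqrt r,\qquad\mathbb E\nu\le C. \tag{A.3}$$

Working column by column or row by row, we have for $Y\in\mathcal S_1$ and $S\in\mathcal S_2$

$$\|\Gamma^\top Y\|_F\le\beta,\qquad\|AY\|_F\le\nu,\qquad\|S\Gamma'\|_F\le\beta'. \tag{A.4}$$

Below, suprema are over $S\in\mathcal S_2$ and $Y\in\mathcal S_1$.

*Step 1: condition (a).* The norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on a $\frac14$-net of the sphere. By (F1), (F4) and a union bound, (a) fails with probability at most $2\exp(7\eta r-c\epsilon^2r)$. Since $r\ge1/\delta$, this is at most $1/6$ for small $\delta$.

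*Step 2: the top singular values of $SAY$.* Let $\theta$ be the supremum of the sum of the $k$ largest singular values of $SAY$. Then

$$\theta=\sup_{S,Y,O}\langle O,SAY\rangle=\sqrt{n/r}\,\sup_{S,Y,O}\langle U,YO^\top S\rangle,$$

where $O$ ranges over $n\times r$ matrices of rank at most $k$ with $\|O\|_{\rm op}\le1$. The matrix $N=YO^\top S$ has rank at most $k$. By (A.4), $\|\Gamma^\top N\|_*\le\beta$ and $\|N\Gamma'\|_*\le\beta'$. Lemmas A.2 and A.3 now give

$$\mathbb E\theta\le C\eta^{1/4}. \tag{A.5}$$

Taking $S=e_1z^\top$ and $Y=ye_1^\top$ shows that the quantity in (b) is at most $\theta$.

*Step 3: a Gaussian width.* We show that

$$\mathbb E\sup\langle G,SAY\rangle\le C\eta^{1/4}\sqrt r. \tag{A.6}$$

Fix $U$. Each of $\mathcal S_1$ and $\mathcal S_2$ is a union of at most $(en/s)^{sr}$ unit balls of coordinate subspaces of dimension at most $sr$. Take a $\frac14$-net in each ball. There are at most $e^{7\eta r^2}$ pairs of net points. By bilinearity, the supremum in (A.6) is at most twice the maximum over these pairs.

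For each pair, let $N=SAY$ and let $N_k$ be its rank-$k$ singular value truncation. Since $\|N\|_*\le\nu$, we have $\|N-N_k\|_F\le\nu/\sqrt k$. By (F2),

$$\mathbb E_G\max\langle G,N-N_k\rangle\le\nu\sqrt{14\eta r^2/k}\le C\nu\,\eta^{1/4}\sqrt r .$$

The matrix $N_k$ is $N$ multiplied on the right by an orthogonal projector. Hence

$$\|\Gamma^\top N_k\|_*\le\|\Gamma^\top S\|_F\|AY\|_F\le\beta\nu,\qquad\|N_k\Gamma'\|_*\le\theta\|\Gamma'\|_{\rm op}.$$

Lemma A.3 gives $\mathbb E_G\max\langle G,N_k\rangle\le C\sqrt r\,(\nu\eta^{1/4}+\theta)$. Add the two bounds and average over $U$, using (A.3) and (A.5). This proves (A.6).

*Step 4: condition (c).* In the expansion

$$\operatorname{tr}(ASAY)=\sum_{j,l}(AS)_{lj}(AY)_{jl},$$

the terms with $j=l$ have total modulus at most $\theta^2\sum_j\|S_{\cdot j}\|_2\|Y_{\cdot j}\|_2\le\theta^2$, by Step 2. Let $\Phi(S,Y)$ be the sum of the other terms.

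Let $D$ be the diagonal projector onto a uniformly random set of $\lfloor r/2\rfloor$ coordinates of $\mathbb R^r$. For $j\ne l$, the probability $p$ that $j$ is selected and $l$ is not satisfies $p\ge1/4$. We have

$$\Phi(S,Y)=p^{-1}\sqrt{n/r}\ \mathbb E_D\big\langle U(\mathrm{Id}-D),\,SDAY\big\rangle .$$

Condition on $D$ and $UD$. This fixes $SDAY$. The remaining columns of $U$ form a uniform frame in a subspace of dimension at least $n/2$, so Lemma A.2 applies to them. By Jensen's inequality, the resulting matrix $G(\mathrm{Id}-D)$ may be replaced by $G$. Since $SD\in\mathcal S_2$ and $\mathcal S_1=-\mathcal S_1$, we obtain

$$\mathbb E\sup|\Phi|\le4\sqrt{6/r}\ \mathbb E\sup\langle G,SAY\rangle\le C\eta^{1/4}.$$

For small $\delta$, Markov's inequality shows that each of $\theta$ and $\sup|\Phi|$ exceeds $\epsilon/2$ with probability at most $1/6$. Together with Step 1, this proves the lemma. ∎

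*Proof of Theorem 4.2.* Let $\epsilon=1/300$. Apply (F5) to the set of $\epsilon$-regular points. For $r<n$, view $U_0$ as the first $r$ columns of a Haar matrix in $SO(n)$. For $r=n$, treat the two components of the orthogonal group separately. The regular points have the same measure in both, because changing the sign of a row preserves regularity.

With probability at least $1-2e^{-cr}$, the point $U_0$ is thus within Frobenius distance $\epsilon\sqrt{r/n}$ of an $\epsilon$-regular point $\tilde U$. If $\|U-U_0\|_{\rm op}\le\epsilon\sqrt{r/n}$, then $\|A-\tilde A\|_{\rm op}\le2\epsilon$.

Both $A$ and $\tilde A$ have norm at most $1.01$ on $2s$-sparse vectors. Replacing one occurrence of $\tilde A$ at a time therefore changes each quantity in (a)–(c) by at most $5\epsilon$ in total. So $U$ is $\frac1{50}$-regular, and Lemma A.1 gives $K(\mathcal T_U)\le160\,\delta^{-3}(n/r)\ell$. Since also $K(\mathcal T_U)\le r$, the theorem follows. ∎

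### A.2 Proof of Theorem 4.3

**Lemma A.5.** *On any nonzero subspace $\mathcal E$, constant entrywise rules have price at most $\pi/2$. Constant diagonal rules have price at most $2\pi K(\mathcal E)$.*

*Proof.* For the constant rule $MG=\alpha G/w$ and $\Sigma=\sum_tG_t$, the regret (3) equals

$$\frac\alpha2\sum_t\sum_{ij}\frac{G_{t,ij}^2}{w_{ij}}+\sum_{ij}\Big(|\Sigma_{ij}|-\frac{\alpha\Sigma_{ij}^2}{2w_{ij}}\Big).$$

The last sum is at most $\|w\|_1/(2\alpha)$. With the best $\alpha$, the regret is at most

$$\Big(T\|w\|_1\max_{G\in\mathcal G}\sum_{ij}G_{ij}^2/w_{ij}\Big)^{1/2}. \tag{A.7}$$

Define

$$\Lambda^2=\inf_{h>0,\ \|h\|_1=1}\ \max_{G\in\mathcal G}\sum_{ij}G_{ij}^2/h_{ij}.$$

By (A.7), the minimax regret of entrywise rules is at most $\Lambda\sqrt T$. By (4) and (5), that of diagonal rules is at most $2\Lambda\sqrt{K(\mathcal E)T}$.

The convex hull of the entrywise squares of elements of $\mathcal G$ is compact. The minimax theorem therefore gives a finitely supported distribution on $\mathcal G$ with $\Lambda=\sum_{ij}(\mathbb EG_{ij}^2)^{1/2}$. Let the adversary play independent samples from it, with independent random signs. Every learner then has expected regret $\mathbb E\|\sum_tG_t\|_1$. By the central limit theorem and uniform integrability, this is $(\sqrt{2/\pi}+o(1))\Lambda\sqrt T$. Both claims follow. ∎

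The lower bound rests on the next three lemmas.

**Lemma A.6.** *Let $\mathcal R$ be a class of monotone rules, let $\psi>0$, and let $X\in\mathcal E$ with $\|X\|_1=1$. Suppose that for every operator $M$ that a rule in $\mathcal R$ can choose after observing $X,-X,\dots,X,-X$, there is $Z\in\mathcal E$ with*

$$\|Z\|_1=1,\qquad\psi\langle Z,MZ\rangle\le\langle X,MX\rangle .$$

*Then $\gamma(\mathcal R,\mathcal E)\ge\psi/8$.*

*Proof.* Let $h_{ij}=|X_{ij}|+1/(nr)$ and $\mathcal G=\{G\in\mathcal E:|G|\le h\}$. By (A.7) with $w=h$, we have $V_T(\mathcal G)\le2\sqrt T$. Let $T\ge2\psi(nr)^2$ be a multiple of four.

In the first $T/2$ rounds the adversary alternates $X$ and $-X$. The pair starting at time $t$ adds $\langle X,M_tX\rangle$ to the learner's loss. With $M=M_{T/2}$, the loss in this phase is at least $\frac T4\langle X,MX\rangle$.

Take $Z$ as in the hypothesis, with its sign chosen so that $\langle Z,Y_{T/2+1}\rangle\ge0$. Put $\lambda=\sqrt{\psi T/2}$. In the remaining rounds the adversary plays $(2\lambda/T)Z$, which lies in $\mathcal G$ by the choice of $T$. By monotonicity, the loss in this phase is at least

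$$-\frac{\lambda^2}2\langle Z,MZ\rangle\ge-\frac T4\langle X,MX\rangle .$$

The total loss is therefore nonnegative, and $\|\sum_tG_t\|_1=\lambda$. Hence $V_T^{\mathcal R}(\mathcal G)\ge\sqrt{\psi T/2}$. ∎

When applying this lemma, we normalize $X$ and $Z$ without comment.

**Lemma A.7.** *Let $m\le r$, and let $V\in\mathbb R^{n\times m}$ satisfy*

$$\tfrac12\|y\|_1\le\|Vy\|_1\le\tfrac32\|y\|_1\qquad\text{for all }y\in\mathbb R^m. \tag{A.8}$$

*Suppose that $\mathcal E$ contains the zero-padded matrix $[VN,\,0]$ for every $N\in\mathbb R^{m\times m}$. Then monotone Kronecker rules have price at least $m/72$ on $\mathcal E$.*

*Proof.* Take $X=[V,0]$, so that $\|X\|_1\le3m/2$. Let $MG=\mathbf LG\mathbf R$. Put $L'=V^\top\mathbf LV$, and let $R'$ be the leading $m\times m$ block of $\mathbf R$. Both are positive definite, and $\langle X,MX\rangle=\operatorname{tr}(L'R')$.

By averaging over random signs, some $\Xi\in\{\pm1\}^{m\times m}$ satisfies

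$$\sigma:=\operatorname{tr}(\Xi^\top L'^{-1}\Xi R'^{-1})\ge\operatorname{tr}L'^{-1}\operatorname{tr}R'^{-1}.$$

Let $N=L'^{-1}\Xi R'^{-1}$ and $Z=[VN,0]$. Then

$$\langle Z,MZ\rangle=\langle N,\Xi\rangle=\sigma\le\|N\|_1\le2\|Z\|_1 .$$

Consequently,

$$\frac{\langle X,MX\rangle}{\|X\|_1^2}\cdot\frac{\|Z\|_1^2}{\langle Z,MZ\rangle}\ge\frac{\operatorname{tr}(L'R')\operatorname{tr}L'^{-1}\operatorname{tr}R'^{-1}}{9m^2}\ge\frac m9 .$$

For the last step, each of the three traces is at least $m$ times the $m$-th root of the corresponding determinant, and the determinants multiply to one. Now apply Lemma A.6. ∎

**Lemma A.8.** *If $\rho=n/r\ge e^{10}$, then for every $U$ there is a matrix $V$ satisfying (A.8) with $U^\top V=0$ and $\kappa/160\le m\le r$.*

*Proof.* Put $k=\lceil10r/\log\rho\rceil\le r$ and $d=\lfloor\rho/2\rfloor$. Then $kd\le n/2$, and

$$(\sqrt d/2)^k\ge\rho^{k/4}\ge e^{2.5r}>9^r. \tag{A.9}$$

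Suppose that at least $n/2$ coordinates are still unused. Choose $k$ disjoint groups of $d$ unused coordinates. Consider the $d^k$ vectors that have a single $1$ in each group and zeros elsewhere.

Their images lie in the ball of radius $k$ of the $r$-dimensional quotient space $\ell_1^n/\ker U^\top$. By (F1), some ball of radius $k/4$ contains at least $d^k/9^r$ of them. At most $2^kd^{k/2}$ of the vectors agree with a given one in $k/2$ or more groups. By (A.9), two vectors in that ball differ in more than $k/2$ groups.

Their difference $z$ has at most $2k$ nonzero entries and satisfies $\|z\|_1>k$. It lies within $\ell_1$ distance $k/2$ of $\ker U^\top$. After rescaling, we have $\|z\|_1=1$ and a vector $x\in\ker U^\top$ with $\|x-z\|_1\le\frac12$. Mark the support of $z$ as used and repeat.

This produces at least $n/(4k)\ge\min\{n/8,\ \rho\log\rho/80\}$ pairs $(z,x)$. Keep $r$ of them, or all of them if there are fewer. The number kept is at least $\kappa/160$. The vectors $z$ have disjoint supports, so the matrix with columns $x$ satisfies (A.8) by the triangle inequality. ∎

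*Proof of Theorem 4.3.* The upper bounds follow from Lemma A.5 and Theorem 4.2. If $n/r<e^{10}$, then $\kappa\le11e^{10}$, and the lower bound follows from $\gamma\ge1$. Otherwise take $V$ from Lemma A.8. Every matrix $[VN,0]$ lies in $\mathcal H_U\subset\mathcal T_U$, so Lemma A.7 applies. ∎

### A.3 Proof of Theorem 4.4

Let $w_{t,ij}=(u_{t,i}+m_t)(v_{t,j}+m_t)$. These weights are non-decreasing in $t$, and $w_{0,ij}=m_0^2$.

*Length of a step.* For $t\ge1$,

$$w_{t,ij}\ge m_tu_{t,i}+m_tv_{t,j}+m_t^2\ge a_i(|G_t|)+b_j(|G_t|)+\mu(|G_t|).$$

Apply (6) with $h=|G_t|+\varepsilon$ and let $\varepsilon\downarrow0$. This gives

$$\|G_t/w_t\|_F^2\le K(\mathcal E_{U_t})\,nr. \tag{A.10}$$

*Total weight.* Put $z_t=\operatorname{mean}(u_t)+\operatorname{mean}(v_t)$. Then $z_{t-1}\le m_t$ and $z_t-z_{t-1}\le2\mu(|G_t|)/m_t\le2m_t$. Therefore

$$z_t^2-z_{t-1}^2\le4m_t(z_t-z_{t-1}).$$

Let $\hat a_t=\max_{t'\le t}a(|G_{t'}|)$, with $\hat a_0=0$. Since $u_{t-1}\ge\hat a_{t-1}/m_t$, we have $m_t(u_t-u_{t-1})\le\hat a_t-\hat a_{t-1}$. The same holds for the columns. Summing over $t$ and using $|G_t|\le H$ yields $z_t^2\le8\mu(H)$, and hence $m_t^2\le8\mu(H)$. Thus

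$$\|w_t\|_1\le nr(z_t/2+m_t)^2\le18\|H\|_1. \tag{A.11}$$

*Descent.* Write $g_t=\operatorname{grad}f(U_t)$, so that $|g_t|\le H$ by (A2). The projection $\mathcal P_{U_t}$ is a self-adjoint contraction that fixes $g_t$. By (A3) and (A.10),

$$f(U_{t+1})\le f(U_t)-\alpha\Big\langle g_t,\frac{G_t}{w_{t-1}}\Big\rangle+\alpha\sum_{ij}H_{ij}^2\Big(\frac1{w_{t-1,ij}}-\frac1{w_{t,ij}}\Big)+\frac{L\alpha^2nr}{2}K(\mathcal E_{U_t}).$$

Given the past, the inner product has expectation $\sum_{ij}g_{t,ij}^2/w_{t-1,ij}$. By Cauchy–Schwarz and (A.11), this is at least $\|g_t\|_1^2/(18\|H\|_1)$. Summed over $t$, the third term telescopes to at most $\alpha\|H\|_F^2/m_0^2$. Take expectations, sum over $t$, use (A1), and divide by $\alpha T$. ∎

### A.4 Proofs for Section 6

*Proof of Proposition 6.1.* Fix $x\ne0$ with $U^\top x=0$. In each case we apply Lemma A.6.

(i) Take $X=xe_1^\top$ and $Z=x\mathbf 1^\top$. Then $\langle Z,MZ\rangle=r\langle X,MX\rangle$ and $\|Z\|_1=r\|X\|_1$. So $\psi=r$ is admissible.

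(ii) Choose $i\ne j$ such that $X=(e_ie_j^\top-e_je_i^\top)U$ is nonzero. This matrix lies in $\mathcal T_U$ and has at most two nonzero rows. One of them, $p^\top$, satisfies $\|p\|_1\ge\|X\|_1/2$.

By averaging, some sign vector has a projection onto $\ker U^\top$ of squared length at least $n-r$. Normalizing this projection gives a unit vector $y\in\ker U^\top$ with $\|y\|_1^2\ge n-r$. For $Z=yp^\top$,

$$\langle Z,MZ\rangle=p^\top\mathbf Rp\le\langle X,MX\rangle,\qquad\|Z\|_1^2\ge\tfrac14(n-r)\|X\|_1^2 .$$

So $\psi=(n-r)/4$ is admissible.

(iii) Let $\xi=(1,1/r,\dots,1/r)\in\mathbb R^r$, and take $X=x\xi^\top$ and $Z=x(\sqrt\xi)^\top$. Rows with $x_i=0$ vanish in every gradient played in Lemma A.6 and can be ignored. On the other rows RASA-LR is monotone.

After alternating multiples of $X$, the column statistics satisfy $\hat r_j\propto\xi_j^2$. Thus $(MG)_{ij}=d_iG_{ij}/\sqrt{\xi_j}$ for some $d_i>0$. With $D=\sum_id_ix_i^2/\|x\|_1^2$,

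$$\frac{\langle X,MX\rangle}{\|X\|_1^2}=D\,\frac{\sum_j\xi_j^{3/2}}{(\sum_j\xi_j)^2}\ge\frac D4,\qquad\frac{\langle Z,MZ\rangle}{\|Z\|_1^2}=\frac{D}{\sum_j\sqrt{\xi_j}}\le\frac D{\sqrt r}.$$

So $\psi=\sqrt r/4$ is admissible. ∎

*Proof of Proposition 6.2.* The upper bounds follow from Lemma A.5 and $K\le r$. For the lower bounds, apply Lemma A.7 with $m=r$. In the Euclidean space, let $V$ have columns $e_1,\dots,e_r$. At the given point $U$, let $V$ have columns $(e_j-e_{j+r})/2$ for $1\le j\le r$. These have disjoint supports and lie in $\ker U^\top$. ∎
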